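# The Additive Price of Single-Path Routing for K Traffic Profiles on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kashyap, Bhattacharjee, La, Shayman and Tabatabaee route K traffic profiles on fixed single paths by rounding an optimal multi-path routing. With demands at most 1 and link loads at most L, randomized rounding adds about $\sqrt L$ to the loads. For one profile, an addition of 1 is known to suffice on single-source networks and on series-parallel digraphs. We show that this fails polynomially for a constant number of profiles. We construct series-parallel networks of size polynomial in L, with one source and one destination, on which every single-path routing exceeds a given multi-path routing by $L^{1/3-o(1)}$ for four profiles, and by $L^{1/2-o(1)}$ for five or more. After adding local traffic, the same gaps separate the single-path and multi-path optima of the mean maximum link load, for equiprobable profiles on undirected networks of treewidth two.**

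**These exponents are exact for bounded treewidth. For arbitrary source-destination pairs on such networks, we prove that there is a single-path routing whose added load is polylogarithmic for up to three profiles, and $L^{1/3}$ times a polylogarithmic factor for four. These upper bounds are existence results.**

Keywords: Traffic engineering, Unsplittable flow, Randomized rounding, Integrality gap, Discrepancy.

## I. Introduction

Kashyap et al. [1] describe time-varying traffic by K profiles and look for one single-path routing that minimizes the mean, over the profiles, of the maximum link load. They solve the multi-path relaxation and round it. Their guarantee is for randomized rounding. In their simulations, iterated rounding does noticeably better, and its penalty hardly changes as profiles are added.

It is natural to ask whether this observation can become a theorem, at least on simple topologies. For one profile, much stronger results than randomized rounding are known. If all demands have the same source, or if the network is a series-parallel digraph, then rounding need not add more than one demand to any link [3], [4]. With K profiles, however, a demand is a vector in $[0,1]^K$, and two demands can no longer simply be traded against each other.

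We determine what survives. Let $y^*$ be the multi-path optimum, and define

$$
\gamma_K=\begin{cases}0,&K\le3,\\ 1/3,&K=4,\\ 1/2,&K\ge5.\end{cases}\tag{1}
$$

For a fixed number K of equiprobable profiles, with demands at most 1, on networks of bounded treewidth, $\gamma_K$ is the worst-case exponent of the additive rounding penalty as a function of $y^*$. Our contributions are:

- For $K\ge4$, we construct a multi-path routing of n demands that cannot be made single-path without adding $n^{\gamma_K-o(1)}$ to some link in some profile. The network is series-parallel, and all demands have the same source and destination (Theorem 3.1).
- We transfer this bound to the exact model of [1], on undirected networks of treewidth two with equal capacities. The single-path optimum is then at least $y^*+(y^*)^{\gamma_K-o(1)}$ (Theorem 3.2). Thus, from five profiles on, no algorithm improves the exponent of randomized rounding. From six profiles on, only polylogarithmic factors can be gained.
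- For $K\le4$, we show that the exponent $\gamma_K$ is attained, up to polylogarithmic factors, on every directed or undirected network of bounded treewidth (Theorem 4.1). We do not claim a polynomial running time.

### A. Related Work

Randomized rounding is due to Raghavan and Thompson [2], and was analyzed for several profiles in [1]. For one profile, an added load of $O(1)$ times the largest demand is achievable for a single source [3], series-parallel digraphs [4], rings [5], outerplanar graphs [6], [7], and stellar-planar instances [8]. Kumar and Swamy [9] also preserve a linear cost in the single-source case, at a logarithmic added load. For K profiles on parallel links, the argument of Beck and Fiala [10] gives $O(K)$.

None of these bounds grows polynomially with the load. Theorem 3.1 shows that the theorems of [3] and [4] do not extend to four profiles, even with a polylogarithmic loss. We know of no earlier polynomial lower bound for a fixed number of profiles in either setting. Nor do we know of an earlier improvement on the exponent 1/2 for two to four profiles on all networks of bounded treewidth.

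Several ideas in our proofs come from elsewhere. Comparing two collections of vectors through convex functions goes back to Blackwell [11]. A single layer of our threshold tests is closely related to the approximation of zonoids by zonotopes [12], [13]. In our normalization that problem has exponent $1/2-3/(2K-2)$, which is 0 for $K=4$ and 1/8 for $K=5$. We obtain the larger exponents in (1) by nesting the tests, one digit at a time, and applying the fourth moment method [14].

In the upper bound, replacing a demand by a chain of shorter demands is the pinning operation used in [6]–[8]. Our partial rounding step follows Rothvoss [15] in moving a random point to a nearby feasible one; see also [16], and [17] for general relations between volume and discrepancy. We also use the bit-by-bit rounding of [18], Bronshtein's entropy bound [19], and branch decompositions [20].

Section II gives the model. Section III constructs the lower bound instances, Section IV gives the upper bound, and Section V concludes. The proofs are in the Appendix.

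## II. Network Model and Problem Statement

The network G has N nodes and m links of equal capacity. Links are undirected unless stated otherwise, and parallel links are allowed. The treewidth of a directed network is that of its underlying undirected graph. Logarithms are to base 2.

Demand i has a source, a different destination, and a vector $v_i\in[0,1]^K$ whose k-th entry is its traffic in profile k. A *routing* f gives each demand a probability distribution $f_i$ on the simple paths from its source to its destination. It is *single-path* if each distribution is concentrated on one path. The load of link e in profile k is

$$f(e,k)=\sum_i v_{i,k}\sum_{P\ni e}f_i(P).$$

For profile probabilities $p_1,\dots,p_K$, the objective of [1] is

$$\mathrm{cost}(f)=\sum_{k=1}^K p_k\max_e f(e,k).\tag{2}$$

We write $y^*$ for its minimum over all routings, and $y^{\rm sp}$ for its minimum over single-path routings. The *excess* of a routing g over a routing f is

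$$\max_{e,k}\big(g(e,k)-f(e,k)\big).\tag{3}$$

It is an upper bound on $\mathrm{cost}(g)-\mathrm{cost}(f)$. The routing g may use any paths, including paths that f does not use.

We call an instance *standard* if the graph is simple and undirected, each source-destination pair has at most one demand, and the profiles are equiprobable. This is the setting of the simulations in [1].

If all loads of f are at most L, then the Chernoff and union bounds, applied as in [1], [2], show that randomized rounding achieves excess

$$O\Big(\sqrt{L\log(2Km)}+\log(2Km)\Big)\tag{4}$$

on every network. Our question is how far (4) can be improved.

## III. Networks with a Large Rounding Penalty

We describe the construction for $K=d+1$ with $d\in\{3,4,5\}$. For $K>6$ we take $d=5$ and append zeros to the demand vectors. The parameters are powers of two $b_1,\dots,b_J\ge2$. Put

$$B_j=b_1\cdots b_j,\qquad B_0=1,\qquad \rho_j=\frac1{2^jB_j},\qquad n=B_J^d.$$

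### A. Traffic Profiles

The set U of demands consists of the n arrays $a=(a_{j,r})$, where $1\le j\le J$, $1\le r\le d$ and $a_{j,r}\in\{0,\dots,b_j-1\}$. We call $a_{j,r}$ a digit of *level* j. The vector of demand a is

$$v_a=(x_1(a),\dots,x_d(a),1),\qquad x_r(a)=\sum_{j=1}^J2\rho_j\,a_{j,r}.\tag{5}$$

Since $2\rho_j(b_j-1)=\rho_{j-1}-2\rho_j$, every $x_r(a)$ lies in $[0,1]$.

List the $I=dJ$ digit positions in nonincreasing order of level, so that the least significant come first. Let $a[i]$ be the i-th digit in this list, $j(i)$ its level, and $\beta_i=b_{j(i)}$ its base.

For each base b we need a family $\mathcal A_b$ of sets of digit values. Identify the values with the field $\mathbb F_b$, and fix a nonzero $\mathbb F_2$-linear map $\chi:\mathbb F_b\to\mathbb F_2$. For each of the $b^4$ polynomials P of degree at most 3 over $\mathbb F_b$, the family contains the set $\{u:\chi(P(u))=0\}$. Repeated sets are kept.

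### B. Topology and Multi-Path Routing

For $S\subseteq U$ we define two kinds of two-terminal networks. In each of them, every demand of S has a *reference path*.

Let $\Theta$ be the set of multiples of $\rho_J$ in $[-1,1]$. The *tester* $\mathrm{Test}(S)$ is a series of pairs of parallel links, with one pair for each $(r,\theta)\in\{1,\dots,d\}\times\Theta$. In that pair, the reference path of $a\in S$ takes the upper link if $x_r(a)>\theta$, and the lower link otherwise.

The networks $\mathrm{Net}_i(S)$ are defined downwards from $\mathrm{Net}_I(S)=\mathrm{Test}(S)$. The network $\mathrm{Net}_{i-1}(S)$ starts with $\mathrm{Test}(S)$. This is followed, in series, by one block for each $A\in\mathcal A_{\beta_i}$. The block is the parallel composition

$$\mathrm{Net}_i(S_A)\ \parallel\ \mathrm{Test}(S\setminus S_A),\qquad S_A=\{a\in S:a[i]\in A\}.\tag{6}$$

In each block, a demand of S follows its reference path in the branch whose set contains it.

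The whole network is $G=\mathrm{Net}_0(U)\parallel\mathrm{Test}(U)$, with terminals s and t. All demands go from s to t. The routing f sends half of each demand along its reference path in each of the two branches, so all its loads are at most $n/2$. There are $O(\prod_i\beta_i^4)=O(n^4)$ testers with $O(2^JB_J)=O(n)$ links each. Hence G has $O(n^5)$ links.

### C. Lower Bounds

A single-path routing makes an error of $\pm1/2$ on every demand when it chooses between the two branches of G. At each nested stage, some block sums these errors over one digit of base b and retains about a $1/\sqrt b$ fraction of their total size. The routing can repair errors by sending demands into the wrong branch of that block. However, if its excess is X, the testers allow only about $XB_j^2$ such demands at a digit of level j. This is why the least significant digits come first: they are handled while the total error is still large.

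For a sufficiently large absolute constant c, put

$$
\Gamma_K(n)=\begin{cases}
n^{1/3}\,2^{-c\sqrt{\log n}},&K=4,\\
n^{1/2}\,2^{-c\sqrt{\log n}},&K=5,\\
n^{1/2}(\log n)^{-c},&K\ge6.
\end{cases}\tag{7}
$$

*Theorem 3.1:* Let $K\ge4$. For infinitely many n there are a two-terminal series-parallel network with $O(n^5)$ links, n demands between its terminals, and a routing f with loads at most $n/2$, such that every single-path routing has excess at least $\Gamma_K(n)$ over f. This holds whether the links are undirected or directed from source to destination.

*Proof:* See Appendix.

Theorem 3.1 compares loads link by link. To obtain a gap for the objective (2), we subdivide the links and fill them to a common load with local traffic.

*Theorem 3.2:* Let $K\ge4$. For infinitely many n there is a standard instance with K profiles, on a network of treewidth two with $n^{O(1)}$ nodes, such that

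$$y^*=n\qquad\text{and}\qquad y^{\rm sp}\ge n+\Gamma_K(n)/K.$$

*Proof:* See Appendix.

## IV. Single-Path Routing of at Most Four Profiles

Let G have treewidth at most $\tau$, where $\tau\ge1$, and assume $m\ge2$. Every subgraph of G has branchwidth at most $\tau+1$ [20]. Hence any set of at least two links can be split into two parts that share at most $\tau+1$ nodes, with at most two thirds of the links in each part. Splitting recursively gives a binary tree of link sets, called *clusters*, of depth $h=O(\log m)$.

The *ports* of a cluster are the nodes incident with a link inside it and a link outside it. For a cluster consisting of one link, both ends count as ports. A cluster has at most $\kappa=(\tau+1)h$ ports.

A *request* $(C,s,t,v)$ asks for the vector v to be carried from s to t inside the cluster C. We partition C into the *pieces* of the request. If C is one link, it is the only piece. Otherwise we start with the two children of C. As long as some piece with at least two links contains all links of G at s, or all links of G at t, we replace it by its children. The clusters containing all links at s form a chain, and likewise for t. So there are at most $2h+2$ pieces.

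A simple s–t path in C breaks into maximal subpaths, each lying in one piece. Both ends of such a subpath are ports of its piece. A subpath from a to b in piece $C'$ has *type* $(C',a,b)$. The subpaths of one path start at different nodes, so their types are distinct, and there are at most $\Delta=(2h+2)\kappa$ of them.

---

**Algorithm 1** Hierarchical Rounding

1: Turn each demand into a request in the root cluster, routed as in f.

2: Repeat h times:

- (a). Select one path for each request from its current distribution, using Lemma A.4 with the test functions of Lemma A.5.
- (b). Replace each request, with vector v, by the requests $(C',a,b,v)$ for the types $(C',a,b)$ on its selected path. Discard the path itself.
- (c). Solve a linear program to route the new requests, each inside its cluster, with minimum excess over the previous loads.

3: Every request now occupies one link. For each demand, join its links into a walk and remove cycles.

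---

Like the iterated rounding of [1], this procedure re-solves a linear program after each rounding step. In the dual of that program, the price of a request is a concave and homogeneous function of its vector. Step (a) balances all such functions at once. They depend on only $K-1$ variables, which is where the number of profiles enters.

*Theorem 4.1:* Let $K\le4$, and let G be a directed or undirected network with m links and treewidth at most $\tau$. Let f be a routing with all loads at most L, where $L\ge1$. Then there exists a single-path routing whose excess over f is at most

$$\big(\tau\log(4mL)\big)^{O(1)}\,L^{\gamma_K}.$$

*Proof:* See Appendix.

*Corollary 4.2:* Fix K and $\tau\ge2$. Every standard instance of treewidth at most $\tau$ satisfies

$$y^{\rm sp}-y^*\le(1+y^*)^{\gamma_K}(\log 2N)^{O(1)}.$$

For $K\ge4$, this is false with any smaller exponent in place of $\gamma_K$.

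*Proof:* An optimal multi-path routing has loads at most $Ky^*$, and both m and $y^*$ are at most $N^2$. Apply Theorem 4.1 if $K\le4$, and (4) otherwise. The last statement follows from Theorem 3.2, in which $\log N=O(\log y^*)$. $\square$

## V. Conclusion

On networks of bounded treewidth, the additive penalty of single-path routing is polylogarithmic for up to three profiles. It has exponent 1/3 for four profiles, and the exponent 1/2 of randomized rounding for any fixed larger number. So the insensitivity to K observed in [1] cannot hold for the worst-case additive penalty, whatever algorithm is used. Our instances are large and highly structured, and their relative penalty tends to zero, so they do not conflict with those simulations.

We leave open whether Algorithm 1 can be implemented in polynomial time. We also leave open whether two or three profiles admit polylogarithmic excess on single-source networks of unbounded treewidth.

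## Appendix

### Proof of Theorem 3.1

By induction on the series and parallel compositions, every simple s–t path crosses each link in the direction from s to t. So the directed and undirected versions have the same routings. For a function $\delta$ on U and a set $P\subseteq U$, write $\delta(P)=\sum_{a\in P}\delta(a)$.

*Lemma A.1:* If A is uniform in $\mathcal A_b$, then for all real numbers $(z_u)_{u\in\mathbb F_b}$,

$$\mathbb E\Big|\sum_{u\in A}z_u\Big|\ge\frac1{4\sqrt b}\sum_u|z_u|.$$

*Proof:* Let $\xi_u=1$ for $u\in A$ and $\xi_u=-1$ otherwise. By polynomial interpolation, these signs are uniform and four-wise independent. Hence $Z=\sum_u\xi_uz_u$ satisfies $\mathbb EZ^2=\|z\|_2^2$ and $\mathbb EZ^4\le3\|z\|_2^4$. Hölder's inequality gives

$$\mathbb E|Z|\ge\|z\|_2/\sqrt3\ge\|z\|_1/\sqrt{3b}.$$

Adding a constant outside the kernel of $\chi$ to the polynomial reverses all signs, so Z is symmetric. Since $\sum_{u\in A}z_u=(Z+\sum_uz_u)/2$, its expected absolute value is at least $\mathbb E|Z|/2$. $\square$

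Fix a single-path routing g, and let X be its excess over f.

A sequence of sets $A_1,\dots,A_i$ selects nested subnetworks $\mathrm{Net}_0(S_0)\supset\dots\supset\mathrm{Net}_i(S_i)$, with $S_0=U$. Let $Z_l$ be the tester in parallel with $\mathrm{Net}_l(S_l)$. We call $Z_0,\dots,Z_i$ and $\mathrm{Net}_i(S_i)$ the *lanes* of this sequence. Every s–t path traverses exactly one lane.

For a lane R, let $S_R$ be the set for which it was built. Let $Y_R$ be the set of demands that g sends through it, and put

$$\delta_R=\mathbf 1_{Y_R}-\tfrac12\mathbf 1_{S_R}.$$

Both routings send each demand through the lanes in total fraction 1, so $\sum_R\delta_R=0$.

A *$(j,r)$-slab* is the set of all demands with given values of $a_{1,r},\dots,a_{j,r}$. For fixed $(j,r)$, the $B_j$ slabs partition U.

*Lemma A.2:* For every such sequence, every lane R and every $(j,r)$-slab P,

$$|\delta_R(P)|\le32(I+2)X/\rho_j.$$

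*Proof:* Fix $\theta\in\Theta$, and write $\mathrm{err}(e,k)=g(e,k)-f(e,k)$. Each lane R starts with $\mathrm{Test}(S_R)$. The $(r,\theta)$-pairs of these initial testers form a set of at most $2(I+2)$ links, and each s–t path uses exactly one of them. For each k, the errors on these links therefore sum to zero. Each error is at most X. So $X\ge0$, and the absolute values of the errors sum to at most $4(I+2)X$.

Let $e_R$ be the upper link of the pair in lane R, and put

$$D_R(\theta)=\sum_a\delta_R(a)\,(x_r(a)-\theta)^+.$$

The sum of $(x_r(a)-\theta)^+$ over $Y_R$ is at least the sum of $x_r(a)-\theta$ over the demands that g sends through $e_R$. By the definition of the reference paths, the corresponding two sums for f are equal. Hence

$$D_R(\theta)\ge\mathrm{err}(e_R,r)-\theta\,\mathrm{err}(e_R,d+1).$$

As $|\theta|\le1$, the negative parts of the numbers $D_R(\theta)$ sum to at most $8(I+2)X$. Since $\sum_RD_R(\theta)=0$, so do the positive parts. Thus

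$$|D_R(\theta)|\le8(I+2)X.\tag{8}$$

Now write $\rho=\rho_j$, and let p be the value of $\sum_{l\le j}2\rho_la_{l,r}$ on P. It is a multiple of $2\rho$ in $[0,1-2\rho]$. For every l, the digits of levels greater than l contribute at most $\rho_l$ to $x_r$. Consequently different slabs have different values of p, and $x_r(a)\in[p,p+\rho]$ for $a\in P$. For $a\notin P$, either $x_r(a)\le p-\rho$ or $x_r(a)\ge p+2\rho$. With $x=x_r(a)$, it follows that

$$\rho\,\mathbf 1_P(a)=(x-p+\rho)^+-(x-p)^+-(x-p-\rho)^++(x-p-2\rho)^+.$$

All four thresholds lie in $\Theta$, so (8) gives the lemma. $\square$

Let

$$\mu_j=32(I+2)\,2^jB_j^2\,X,$$

which is $B_j$ times the bound of Lemma A.2.

An *i-cell* is the set of all demands with given values of $a[i+1],\dots,a[I]$. Define the seminorm $\|\delta\|_{(i)}=\sum_C|\delta(C)|$, where C ranges over the i-cells. The 0-cells are singletons, and the only I-cell is U.

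We choose $A_1,\dots,A_I$ in turn, and write $\delta_i$ for the function $\delta_R$ of the lane $\mathrm{Net}_i(S_i)$. Since $\delta_0$ takes the values $\pm1/2$, and U is the union of the $(1,1)$-slabs,

$$\|\delta_0\|_{(0)}=n/2,\qquad\|\delta_I\|_{(I)}\le\mu_1.\tag{9}$$

Suppose $A_1,\dots,A_{i-1}$ have been chosen. Each i-cell splits into $\beta_i$ different $(i-1)$-cells according to $a[i]$. Apply Lemma A.1 in each i-cell and sum over the cells. This gives a set $A_i\in\mathcal A_{\beta_i}$ for which $V=\{a\in U:a[i]\in A_i\}$ satisfies

$$\|\delta_{i-1}\mathbf 1_V\|_{(i)}\ge\frac{\|\delta_{i-1}\|_{(i-1)}}{4\sqrt{\beta_i}}.\tag{10}$$

In the block of $A_i$, the demands that g sends through $\mathrm{Net}_{i-1}(S_{i-1})$ divide into a set $Y'$ using $\mathrm{Net}_i(S_i)$ and a set $Y''$ using $Z_i$. Since $S_i=S_{i-1}\cap V$,

$$\delta_i-\delta_{i-1}\mathbf 1_V=\mathbf 1_{Y'\setminus V}-\mathbf 1_{Y''\cap V}.$$

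Moreover, $|Y'\setminus V|=\delta_i(U\setminus V)$ and $|Y''\cap V|=\delta_{Z_i}(V)$. If the i-th digit position is $(j,r)$, then V and $U\setminus V$ are unions of $(j,r)$-slabs, $B_j$ in total. Lemma A.2 therefore gives $|Y'\setminus V|+|Y''\cap V|\le\mu_{j(i)}$. Together with (10), this yields

$$\|\delta_{i-1}\|_{(i-1)}\le4\sqrt{\beta_i}\,\big(\|\delta_i\|_{(i)}+\mu_{j(i)}\big).\tag{11}$$

The first i digit positions have level at least $j(i)$, so $\beta_1\cdots\beta_i\le n/B_{j(i)-1}^d$. Iterating (11) and using (9), we get

$$\frac n2\le4^I\sqrt n\,\Big(\mu_1+\sum_{i=1}^I\frac{\mu_{j(i)}}{B_{j(i)-1}^{d/2}}\Big).$$

Since $I\le5J$, it follows that

$$X\ge\frac{\sqrt n}{2^{O(J)}\,\Psi},\qquad\text{where}\quad\Psi=\max_{1\le j\le J}\frac{B_j^2}{B_{j-1}^{d/2}}.\tag{12}$$

It remains to choose the bases.

- For $d=3$, take all $b_j=2^J$. Then $\log n=3J^2$ and $\Psi=2^{3J/2}n^{1/6}$.
- For $d=4$, take all $b_j=2^J$. Then $\log n=4J^2$ and $\Psi=4^J$.
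- For $d=5$, take $B_j=2^{c_j}$, with $c_0=0$ and $c_j=\lfloor5c_{j-1}/4\rfloor+1$. Then $\Psi\le4$. Also $c_J\ge(5/4)^{J-1}$, so $J=O(\log\log n)$.

In each case (12) gives $X\ge\Gamma_K(n)$, and n tends to infinity with J. $\square$

### Proof of Theorem 3.2

Start from the instance of Theorem 3.1. Replace each link e by a chain of $8n+1$ links. Between the ends of each link of this chain, add n *padding* demands whose k-th entry is $1-f(e,k)/n$. These entries lie in $[1/2,1]$. Also attach one pendant link to s, and add n all-ones demands between its ends. Make the profiles equiprobable.

Extend f by routing every new demand on its own link. Then every link has load exactly n in every profile. The pendant link has load n in every profile under any routing, so $y^*=n$.

Let g be a single-path routing of cost $n+X$. Every profile has maximum load at least n, so all loads of g are at most $n+KX$. If $KX>n$ we are done. Assume therefore that all loads are at most $2n$.

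Consider the chain of e. One of its padding demands that avoids its own link must use every other link of the chain, and hence the first or the last link. Each such demand has entries at least 1/2, so there are at most $8n$ of them. Some link of the chain therefore carries all of its own padding demands. They contribute $n-f(e,k)$ to its load in profile k.

An original demand uses either the whole chain or none of it. So the original demands load the chain by at most $f(e,k)+KX$. This holds for all e and k, and Theorem 3.1 gives $KX\ge\Gamma_K(n)$.

Finally, move the source of each demand to a private new leaf attached to its old source. The new links have load at most 1, so neither optimum changes. All source-destination pairs are now distinct. The graph is simple, has treewidth two, and has $n^{O(1)}$ nodes. $\square$

### Proof of Theorem 4.1

By appending zero profiles we may assume $K\in\{3,4\}$. Put $\alpha=(K-1)/2$ and $\gamma=\gamma_K$. Then $\gamma=1-1/\alpha\le1/3$.

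Let $H\ge1$. We call a set $\Phi$ of vectors with entries in $[-1,1]$ *H-small* if it has two properties:

- It is compact and convex, and contains 0.
- For every integer $j\ge1$, it can be covered by at most $\exp(Hj^\alpha)$ sup-norm balls of radius $1/j$.

We first round choices between two options.

*Lemma A.3:* Consider finitely many items with weights $\omega_i\in(0,1]$, of total weight at most W. Let $I_1,\dots,I_Q$ be sets of items, with each item in at most $\Delta$ of them, where $\Delta\ge1$. Suppose $I_q$ has weight at most $M_q$, where $M_q\ge1$, and let $\Phi_q\subseteq[-1,1]^{I_q}$ be H-small. Then there are signs $y_i\in\{-1,1\}$ such that, for all q and all $\phi\in\Phi_q$,

$$\sum_{i\in I_q}\omega_iy_i\phi_i\le O\big(\Delta H\log(4Q)\log(W+2)\big)\,M_q^\gamma.$$

*Proof:* Extend the vectors of $\Phi_q$ by zeros. Write

$$\langle u,z\rangle=\sum_i\omega_iu_iz_i,\qquad\|z\|=\sum_i\omega_i|z_i|,\qquad F(x)=\sum_i\omega_i(1-x_i^2).$$

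Put $D_q=c_0\Delta H\log(4Q)M_q^\gamma$, for a large absolute constant $c_0$. Given x with entries in $[-1,1]$, let $\mathcal Z$ be the set of vectors z with entries in $[-1,1]$ such that

$$\langle\phi,z-x\rangle\le D_q\quad\text{for all }q\text{ and all }\phi\in\Phi_q.$$

We claim that if $F(x)\ge128$, then some $z\in\mathcal Z$ has $F(z)\le F(x)/2$.

The claim implies the lemma. Starting from $x=0$, at most $\log(W+2)$ applications give $F(x)<128$. Rounding each entry to a nearest sign then changes each $\langle\phi,x\rangle$ by at most $F(x)$.

*Step 1: duality.* Fix a sign vector y. The point x satisfies the constraints $\langle\phi,z-x\rangle\le D_q$ strictly. Lagrange duality, followed by the minimax theorem for the convex compact sets $\Phi_q$, gives

$$\min_{z\in\mathcal Z}\|z-y\|=\sup_{\lambda_q\ge0,\ \phi^q\in\Phi_q}\ \min_{-1\le z_i\le1}\Big(\|z-y\|+\langle u,z-x\rangle-\sum_q\lambda_qD_q\Big),$$

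where $u=\sum_q\lambda_q\phi^q$. Let $\bar u$ be u with its entries truncated to $[-1,1]$. Taking the better of $z_i=y_i$ and $z_i=x_i$, item i contributes

$$\omega_i\min\{u_i(y_i-x_i),\,|y_i-x_i|\}\le\omega_i\bar u_i(y_i-x_i).$$

Hence

$$\min_{z\in\mathcal Z}\|z-y\|\le\sup_{\lambda,\phi}\Big(\langle\bar u,y-x\rangle-\sum_q\lambda_qD_q\Big).\tag{13}$$

*Step 2: discretization.* Let $\eta=1/(16\Delta)$ and $j_q=\lfloor\lambda_q/\eta\rfloor$. We give each q a label and a price, as follows.

- If $j_q=0$, approximate $\lambda_q\phi^q$ by 0. The label is "zero" and the price is 0.
- If $j_q\ge1$ and $j_q\eta D_q\le4M_q$, then $\lambda_q\phi^q\in2j_q\eta\,\Phi_q$. This set has a fixed cover by at most $\exp(H(2j_q)^\alpha)$ balls of radius $\eta$. Approximate $\lambda_q\phi^q$ by the center of a ball containing it. The label consists of $j_q$ and this center, and the price is $j_q\eta D_q/2$.
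- Otherwise the label is "heavy" and the price is $\eta D_q/2$. In this case $2M_q\le\lambda_qD_q/2$.

Every price is at most $\lambda_qD_q/2$. Let $\pi$ be the sum of the prices. Define $\hat u_i=0$ if i lies in a heavy set $I_q$. Otherwise let $\hat u_i$ be the i-th entry of the sum of the approximations, truncated to $[-1,1]$. Both $\hat u$ and $\pi$ depend only on the labels.

Outside the heavy sets, $|\hat u_i-\bar u_i|\le\Delta\eta=1/16$. The items of a heavy set $I_q$ contribute at most $2M_q$ to $\|y-x\|$. So the expression in (13) is at most

$$\|y-x\|/16+\langle\hat u,y-x\rangle-\pi.\tag{14}$$

*Step 3: counting labels.* For large $c_0$, a value $j=j_q$ in the second case satisfies $j\le M_q^{1-\gamma}=M_q^{1/\alpha}$. Hence $j^{\alpha-1}\le M_q^\gamma$, and $H(2j)^\alpha\le3HjM_q^\gamma$. Also $\eta D_q=(c_0/16)H\log(4Q)M_q^\gamma$. For large $c_0$, the sum of $e^{-\text{price}/16}$ over the labels of one q is therefore at most

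$$1+\frac1{4Q}+\sum_{j\ge1}(4Q)^{-j}\le1+\frac1Q.$$

So the sum of $e^{-\pi/16}$ over all labelings is at most e.

*Step 4: random signs.* Choose the signs $y_i$ independently with means $x_i$. Then $\mathbb E\|y-x\|=F(x)$. For a fixed labeling, the inequality $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$ gives

$$\mathbb E\exp\big(\langle\hat u,y-x\rangle/16\big)\le\exp\big(F(x)/256\big).$$

By Step 3 and Jensen's inequality, the expected maximum of $\langle\hat u,y-x\rangle-\pi$ over all labelings is at most $16+F(x)/16$. By (13) and (14), there are a sign vector y and a point $z\in\mathcal Z$ with

$$\|z-y\|\le F(x)/8+16\le F(x)/4.$$

Since $1-z_i^2\le2|z_i-y_i|$, we get $F(z)\le F(x)/2$, as claimed. $\square$

The method of [18] extends this to any number of options.

*Lemma A.4:* Consider finitely many items with weights $\omega_i\in(0,1]$, of total weight at most W. Each item has a probability distribution on finitely many options, and each option contains at most $\Delta$ of Q types. Let $x_{iq}$ be the probability that the option of item i contains type q. Suppose $\sum_i\omega_ix_{iq}\le M_q$, where $M_q\ge1$. Let $\Phi$ be an H-small set of vectors indexed by the items that contains the all-ones vector.

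Then one can select an option for each item so that, for all q and all $\phi\in\Phi$,

$$\sum_i\omega_i(y_{iq}-x_{iq})\phi_i\le O\Big(\big(\Delta H\log(4Q)\log(W+2)\big)^2\Big)M_q^\gamma.$$

Here $y_{iq}\in\{0,1\}$ indicates whether the option selected for i contains q.

*Proof:* Put $A=c_1\Delta H\log(4Q)\log(W+2)\ge2$, for a large absolute constant $c_1$. First perturb the distributions to have dyadic probabilities, changing each $\sum_i\omega_ix_{iq}\phi_i$ by at most 1. We then remove one binary digit at a time, maintaining $\sum_i\omega_ix_{iq}\le A^3M_q$ for the current distributions.

Suppose all probabilities are multiples of $2^{-l}$, with $l\ge1$. For each item, pair up the options whose probabilities are odd multiples of $2^{-l}$. Regard a pair $(o,o')$ of item i as a new item of weight $\omega_i$. Place it in $I_q$ if exactly one of o and $o'$ contains q. For $\phi\in\Phi$, give it the entry $\phi_i$ if o contains q, and $-\phi_i$ if $o'$ does. The resulting sets $\Phi_q$ are H-small.

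Each new item lies in at most $2\Delta$ sets. The set $I_q$ has weight at most $2^lA^3M_q$, and the total weight is at most $2^lW$. Take signs from Lemma A.3. For a positive sign, move probability $2^{-l}$ from $o'$ to o, and for a negative sign do the reverse. All probabilities become multiples of $2^{1-l}$, and each $\sum_i\omega_ix_{iq}\phi_i$ increases by at most

$$2^{-l}\,O\big(\Delta H\log(4Q)\log(2^lW+2)\big)\,(2^lA^3M_q)^\gamma.$$

Since $\gamma\le1/3$ and $c_1$ is large, these bounds sum over all $l\ge1$ to at most $A(A^3M_q)^\gamma\le A^2M_q^\gamma$. Taking $\phi$ to be the all-ones vector shows that $\sum_i\omega_ix_{iq}$ never exceeds $M_q+1+A^2M_q\le A^3M_q$. So the invariant holds throughout, and the total increase is at most $1+A^2M_q^\gamma$. $\square$

We next bound the size of the class of test functions. We use Bronshtein's theorem [19] in the following form. Consider the concave functions $[0,1]^d\to[0,1]$ that are 1-Lipschitz in each coordinate. For $0<\varepsilon\le1$, they can be covered by $\exp(O_d(\varepsilon^{-d/2}))$ sup-norm balls of radius $\varepsilon$.

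*Lemma A.5:* Let $\mathcal F$ be the set of concave, nondecreasing functions $[0,1]^K\to[0,1]$ that are m-Lipschitz in each coordinate. For any finite list of points $u_i\in[0,1]^K$ with $\|u_i\|_\infty=1$, the set $\{(\varphi(u_i))_i:\varphi\in\mathcal F\}$ contains the all-ones vector and is H-small, with $H=O(\log^3(2m))$.

*Proof:* The set $\mathcal F$ is convex, is compact in the sup norm, and contains the constants 0 and 1.

Let $r=\lceil\log m\rceil$. Divide $[0,1]$ into the intervals $[0,2^{-r}]$ and $[2^{-l},2^{1-l}]$ for $1\le l\le r$. When one coordinate ranges over an interval $[a,2a]$, concavity and monotonicity place the slope of $\varphi$ in that coordinate between 0 and $1/a$. On $[0,2^{-r}]$ the slope is at most $m\le2^r$.

The points $u_i$ lie on the K faces of the cube on which some coordinate equals 1. Our intervals divide these faces into $K(r+1)^{K-1}$ boxes of dimension $K-1$. When a box is rescaled to the unit cube, $\varphi$ becomes 1-Lipschitz in each coordinate. Apply Bronshtein's theorem in each box and multiply the covering numbers. $\square$

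We now analyze one round of Algorithm 1. Demands with zero vector can be routed arbitrarily and are ignored. Suppose the current requests are routed inside their clusters with loads $\ell(e,k)\le L'$, where $L'\ge1$.

We apply Lemma A.4 with the requests as items and $\omega_i=\|v_i\|_\infty$. The options of a request are the paths in its distribution, and each contains the types of its subpaths. At most $2m\kappa^2$ types occur. Every request uses at least one link, so the total weight is at most $W=KmL'$.

For a type $q=(C_q,a,b)$ that occurs, let $\nu_q$ be the maximum number of link-disjoint a–b paths in $C_q$. Then $1\le\nu_q\le m$. By Menger's theorem, some $\nu_q$ links meet all a–b paths in $C_q$. Hence

$$\sum_i\omega_ix_{iq}\le M_q:=K\nu_qL'.$$

Take $\Phi$ from Lemma A.5, with $u_i=v_i/\omega_i$. Lemma A.4 then selects paths such that, for all q and all $\varphi\in\mathcal F$,

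$$\sum_i\omega_i(y_{iq}-x_{iq})\,\varphi(v_i/\omega_i)\le A'\,(K\nu_qL')^\gamma,\qquad A'=\big(\tau\log(4mL')\big)^{O(1)}.\tag{15}$$

To bound the excess in step (c), let $w=(w_{e,k})$ be nonnegative weights with sum 1. Put $w(C)=\sum_{e\in C}\sum_kw_{e,k}$, and define

$$\mathrm{dist}_q(v)=\min_P\sum_{e\in P}\sum_kw_{e,k}v_k,$$

where P ranges over the a–b paths in $C_q$. By linear programming duality, the minimum excess in step (c) equals

$$\max_w\Big(\sum_{q,i}y_{iq}\,\mathrm{dist}_q(v_i)-\sum_{e,k}w_{e,k}\,\ell(e,k)\Big).\tag{16}$$

Each subpath of type q in the old routing is a candidate in the definition of $\mathrm{dist}_q$. Therefore

$$\sum_{e,k}w_{e,k}\,\ell(e,k)\ge\sum_{q,i}x_{iq}\,\mathrm{dist}_q(v_i).\tag{17}$$

The function $\mathrm{dist}_q$ is concave, nondecreasing, positively homogeneous, and $w(C_q)$-Lipschitz in each coordinate. It is at most $w(C_q)/\nu_q$ on $[0,1]^K$, because there are $\nu_q$ link-disjoint candidate paths. So either $w(C_q)=0$ and $\mathrm{dist}_q$ vanishes, or $\nu_q\,\mathrm{dist}_q/w(C_q)$ belongs to $\mathcal F$. In both cases, (15) and homogeneity give

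$$\sum_i(y_{iq}-x_{iq})\,\mathrm{dist}_q(v_i)\le\frac{w(C_q)}{\nu_q}A'(K\nu_qL')^\gamma\le w(C_q)\,A'(KL')^\gamma.$$

A link lies in at most $h+1$ clusters, and a cluster has at most $\kappa^2$ types. Hence $\sum_qw(C_q)\le(h+1)\kappa^2$. By (16) and (17), one round increases each load by at most $(h+1)\kappa^2A'(KL')^\gamma$.

As long as the loads stay at most $L'$, the total increase over at most h rounds is therefore bounded by

$$\big(\tau\log(4mL')\big)^{c_2}(L')^\gamma,\tag{18}$$

for an absolute constant $c_2$. Put $\Lambda=\tau\log(4mL)\ge2$ and $L'=L\Lambda^{c_3}$. Then (18) is at most

$$\big((1+c_3)\Lambda^2\big)^{c_2}\Lambda^{c_3/3}L^\gamma.$$

For a large absolute constant $c_3$, this is at most $\Lambda^{c_3}L^\gamma/2\le L'/2$. Since also $L\le L'/2$, induction on the rounds shows that the loads do stay at most $L'$.

Each round replaces every request in a cluster with more than one link by requests in strictly deeper clusters. After h rounds, every request therefore occupies one link. The requests descending from a demand form a walk from its source to its destination. Removing cycles only lowers the loads. The resulting single-path routing has excess at most $\Lambda^{c_3}L^\gamma$ over f. $\square$
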